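\documentclass[a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newcommand{\vep}{\varepsilon}
\newcommand{\tmix}{t_{\rm mix}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cT}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{\textbf{Stochastic cellular automata: a spectral threshold for the mixing time of the $\vep$-SCA}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $\vep$-SCA is a parallel Ising dynamics that resamples each spin with probability $\vep$ at every step. Fukushima-Kimura, Kamijima, Kawamura and Sakai proved that it mixes in logarithmic time under a condition on the absolute row sums of the couplings. We replace the row sum by the spectral radius $\rho$ of the signed matrix $(1-\vep)I+\frac\vep2[\tanh\beta J_{x,y}]$, times an explicit factor that tends to $1$ in the mean-field limit. The result allows arbitrary external fields. We also bound the mixing window and, for bounded cavity fields, halve the coefficient of $\log|V|$. For the max-cut problem on dense Erd\H os--R\'enyi graphs and for biased Bernoulli spin glasses the results are sharp: there is cutoff at time $\log|V|/(2\log(1/\rho))$ when $\rho<1$, and mixing is exponentially slow when $\rho>1$. This determines the value of $\vep$ at which persistent oscillation begins. For Gaussian spin glasses, the range of logarithmic mixing grows from $\beta=O(1/|V|)$ to $\beta\le0.7/\sqrt{|V|}$.
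\end{abstract}

\section{Introduction}\label{sec:intro}

Many combinatorial optimization problems can be rewritten as the search for a ground state of an Ising model \cite{Lucas}, and parallel hardware can speed up that search by updating many spins at once. However, spins that react together to the same configuration may overshoot, so that the system oscillates instead of relaxing. It is therefore useful to know how much parallelism a given problem tolerates at a given temperature.

Let $V$ be a set of $N$ vertices and let $\Omega=\{-1,+1\}^V$. For a symmetric matrix $J=[J_{x,y}]$ with zero diagonal and external fields $(h_x)_{x\in V}$, the Hamiltonian and the cavity fields are
\begin{equation}
H(\sigma)=-\frac12\sum_{x,y}J_{x,y}\sigma_x\sigma_y-\sum_xh_x\sigma_x,
\qquad \tilde h_x(\sigma)=\sum_yJ_{x,y}\sigma_y+h_x .
\end{equation}
Fix $\beta>0$ and $\vep\in(0,1]$, and put $T_x(\sigma)=\tanh(\frac\beta2\tilde h_x(\sigma))$. In one step of the $\vep$-SCA \cite{FHKKKS,FKKS}, each vertex is selected independently with probability $\vep$, and the selected vertices $x$ receive independent new spins with means $T_x(\sigma)$. The transition kernel is thus
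\begin{equation}
P(\sigma,\tau)=\prod_{x:\,\tau_x\ne\sigma_x}\vep p_x(\sigma)\prod_{x:\,\tau_x=\sigma_x}\big(1-\vep p_x(\sigma)\big),
\qquad p_x(\sigma)=\frac{1-\sigma_xT_x(\sigma)}2 .
\end{equation}
We write $\pi$ for its stationary distribution, $d(t)=\max_\sigma\|P^t(\sigma,\cdot)-\pi\|_{\rm TV}$, and $\tmix(\delta)=\min\{t:d(t)\le\delta\}$. Fukushima-Kimura, Kamijima, Kawamura and Sakai \cite[Theorem 2.2]{FKKS} showed by path coupling that
\begin{equation}\label{eq:old}
r_0\equiv1-\vep+\vep\max_x\sum_y\tanh\frac{\beta|J_{x,y}|}2<1
\quad\Longrightarrow\quad
\tmix(\delta)\le\bigg\lceil\frac{\log N-\log\delta}{\log(1/r_0)}\bigg\rceil .
\end{equation}
The arguments of Hayes \cite{Hayes} and of Dyer, Goldberg and Jerrum \cite{DGJ} allow other norms of the same non-negative matrix. Such conditions ignore the signs of the couplings, and their validity does not depend on $\vep$. In particular, they cannot locate the oscillations reported in \cite{FKKS}, which led its authors to ask for a theoretical upper limit on $\vep$. Such oscillations have also been studied in p-bit dynamics \cite{OKH}, while the recent annealing theory of \cite{FS} concerns the SCA with pinning and the Digital Annealer. We know of no earlier mixing bound that exploits the signs of general couplings when $0<\vep<1$.

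Much more is known about Glauber dynamics. It mixes rapidly under spectral conditions on $J$ \cite{EKZ,Wang}, in some cases despite a large negative eigenvalue \cite{AKV,MS}, and cutoff has been announced throughout the high-temperature phase of the zero-field Sherrington--Kirkpatrick model \cite{OAI}. Block updates drawn from the exact conditional distribution are treated in \cite{Lee}. These chains are reversible with respect to an explicit Gibbs measure. For $0<\vep<1$, the $\vep$-SCA is in general not reversible and $\pi$ is not the Gibbs measure, so those results do not apply.

In this paper we obtain a signed spectral criterion by estimating the gradient of $P^tf$, which requires no knowledge of $\pi$. Roughly speaking, when the couplings are spread out, the $\vep$-SCA mixes in logarithmic time provided the eigenvalues of $\beta J/2$ lie in the interval
\begin{equation}\label{eq:interval}
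\Big(-\frac{2-\vep}\vep,\ 1\Big),
\end{equation}
and neither endpoint can be moved outwards. This is the interval predicted by linearizing the mean-field equations. Our contribution is a proof for the actual Markov chain, from every initial state and in arbitrary fields.

Several ideas are borrowed. The use of gradient estimates goes back to Bakry and \'Emery \cite{BE}. Euclidean norms adapted to a symmetric weight matrix appear in the contraction theory of deterministic neural networks \cite{CGDRB}. The passage from a local Poincar\'e inequality to a bound on the mixing window is due to Pedrotti and Salez \cite{PS}. Our lower bounds follow the magnetization, as is usual for mean-field models \cite{LLP}.

\section{Mathematical results}\label{sec:MT}

This section contains three theorems. The first extends \eqref{eq:old}, the second refines the approach to equilibrium, and the third shows that both are asymptotically optimal.

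We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the associated operator norm, $\preceq$ for the order of quadratic forms, and $\circ$ for the entrywise product. Assume $J\ne0$, and set
\begin{equation}
k=1-\vep,\qquad K_{x,y}=\tfrac12\tanh(\beta J_{x,y}),\qquad M=kI+\vep K,\qquad\rho=\|M\| .
\end{equation}
Since $|K_{x,y}|\le\tanh(\beta|J_{x,y}|/2)$, we always have $\rho\le r_0$. Moreover, $\rho<1$ exactly when the eigenvalues of $K$ lie in \eqref{eq:interval}. Let $\lambda\ge0$ be the largest eigenvalue of $-K$. The corrections to $\rho$ involve
\begin{equation}
W_{x,y}=\tfrac12\sinh(\beta|J_{x,y}|),\qquad R=\max_x\sum_yW_{x,y}^2,\qquad
\Lambda=\min\bigg\{\lambda,\ \frac1R\max_x\sum_{y,z}W_{x,y}W_{y,z}W_{z,x}\bigg\}.
\end{equation}

\begin{thm}[Mixing time]\label{thm:main}
Define $r$ and $\chi$ in any one of the following ways.
\begin{enumerate}
\item[(i)] Choose $s\in(1-\vep,1)$ with $s\ge\rho$, put $\kappa=\vep/(s(s-1+\vep))$, and let
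\[
r=s\exp\big(\vep R(4+2\kappa\Lambda+\kappa R)\big),\qquad\chi=2+\kappa\lambda .
\]
\item[(ii)] Let $r=\big(1-\vep+\vep\sqrt{\|K\|^2+2R^2}\big)e^{2\vep R}$ and $\chi=1$.
\item[(iii)] Let $r=\|\bar M\|$ and $\chi=1$, where $\bar M=(1-\vep)I+\vep[\tanh(\beta|J_{x,y}|/2)]$.
\end{enumerate}
If $r<1$, then, for all external fields,
\begin{equation}\label{eq:main}
\tmix(\delta)\le\bigg\lceil\frac{\log N+\frac12\log\chi-\log\delta}{\log(1/r)}\bigg\rceil .
\end{equation}
\end{thm}

The main case is (i). If $\rho<1$, the choice $s=\max\{\rho,1-\vep/2\}$ gives $\kappa\le4$ and $\vep\Lambda\le\vep\lambda\le2-\vep$. Hence \eqref{eq:main} holds with $\chi=8/\vep$ whenever
\begin{equation}\label{eq:simple}
r\equiv\max\{\rho,1-\vep/2\}\,e^{16R}<1 .
\end{equation}
Case (ii) has better constants when the spectrum of $K$ is nearly symmetric. Case (iii) is the routine matrix-norm version of \eqref{eq:old}. We include it so that the theorem contains \eqref{eq:old}, as $\|\bar M\|\le r_0$.

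\begin{proof}
Identify each function on $\Omega$ with its multilinear extension. For $z\in[-1,1]^V$, $f(z)$ is then the expectation of $f$ under the product measure with mean $z$. On $\Omega$ we have $\partial_xf(\sigma)=\frac{\sigma_x}2(f(\sigma)-f(\sigma^x))$, where $\sigma^x$ is $\sigma$ with the spin at $x$ flipped.

In Steps 1--4 we fix $\sigma$ and mostly omit it from the notation. Under $P(\sigma,\cdot)$ the spins are independent, with means $m_y=k\sigma_y+\vep T_y$ and variances $w_y=4\vep p_y(1-\vep p_y)$. With $v_y=1-T_y^2=4p_y(1-p_y)$, we have
\begin{equation}\label{eq:w}
\vep v_y\le w_y\le4\vep,\qquad4\vep kp_y\le w_y .
\end{equation}

\emph{Step 1: the influence matrix.} Let $B_{y,x}=\frac{\sigma_x}2(T_y(\sigma)-T_y(\sigma^x))$. The addition formula for $\tanh$ gives
\begin{equation}\label{eq:B}
B_{y,x}=\frac{v_yK_{x,y}}{1-2\sigma_xT_yK_{x,y}}=v_yK_{x,y}+2\sigma_xT_yK_{x,y}B_{y,x}.
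\end{equation}
The inequality $(1-T_yz)^2\ge(1-T_y^2)(1-z^2)$, applied to $z=2\sigma_xK_{x,y}$, shows that
\begin{equation}\label{eq:BW}
|B_{y,x}|\le\sqrt{v_y}\,W_{x,y}.
\end{equation}
Put $S_{y,x}=\sigma_xK_{x,y}B_{y,x}/\sqrt{v_y}$. Then $|S_{y,x}|\le W_{x,y}^2$, so the absolute row and column sums of $S$ are at most $R$, and $\|S\|\le R$. By \eqref{eq:B}, for $u\in\R^V$,
\begin{equation}\label{eq:Bu}
(Bu)_y/\sqrt{v_y}=\sqrt{v_y}\,(Ku)_y+2T_y(Su)_y .
\end{equation}
Solving for $(Ku)_y$ and using $1-v_y=T_y^2$, we obtain
\begin{equation}\label{eq:sector}
\langle Bu,Ku-Bu\rangle=\sum_y\bigg(\frac{T_y(Bu)_y}{\sqrt{v_y}}-(Su)_y\bigg)^2-|Su|^2\ge-R^2|u|^2 .
\end{equation}
(A second-order term is absorbed in a similar way in \cite{Wang}.)

\emph{Step 2: the gradient of $Pf$.} We have $Pf(\sigma)=f(m)$. Flipping $\sigma_x$ changes $m$ into $m+\zeta^x-2k\sigma_xe_x$, where $\zeta^x=-2\vep\sigma_xBe_x$ and $e_x$ is a coordinate vector. Moving first along $\zeta^x$ and then along $e_x$ yields
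\begin{equation}\label{eq:int}
\partial_xPf(\sigma)=k\,\partial_xf(m+\zeta^x)+\vep\int_0^1\big(B^\top\nabla f(m+\alpha\zeta^x)\big)_x\,d\alpha .
\end{equation}
The functions $\tau\mapsto\prod_{y\in U}(\tau_y-m_y)/\sqrt{w_y}$, for $U\subset V$, form an orthonormal basis of $L^2(P(\sigma,\cdot))$. Let $\hat g(U)$ denote the coefficients of a scalar or vector-valued function $g$ in this basis. Put $a_{y,x}=\zeta^x_y/\sqrt{w_y}$ and $a_{U,x}=\prod_{y\in U}a_{y,x}$. Then
\begin{equation}\label{eq:shift}
g(m+\alpha\zeta^x)=\sum_U\alpha^{|U|}a_{U,x}\,\hat g(U),
\end{equation}
and \eqref{eq:w} and \eqref{eq:BW} give
\begin{equation}\label{eq:a}
|a_{y,x}|\le2\sqrt\vep\,W_{x,y},\qquad\sum_Ua_{U,x}^2=\prod_y(1+a_{y,x}^2)\le e^{4\vep R}.
\end{equation}
Define a linear operator on vector fields $g:\Omega\to\R^V$ by
\begin{equation}\label{eq:T}
\cT g(\sigma)=\sum_UD_UA_U^\top\hat g(U),\qquad D_U={\rm diag}(a_{U,x})_{x\in V},\qquad A_U=kI+\frac\vep{|U|+1}B .
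\end{equation}
Inserting \eqref{eq:shift} into \eqref{eq:int} shows that $\nabla Pf=\cT\nabla f$.

Write $|u|_Q^2=\langle u,Qu\rangle$. In cases (i) and (ii) we shall find a positive definite matrix $Q$, independent of $\sigma$ and with condition number at most $\chi$, such that
\begin{equation}\label{eq:goal}
\sum_U|A_UD_Uu|_Q^2\le r^2|u|_Q^2\qquad(u\in\R^V).
\end{equation}
In case (ii), take $Q=I$. By \eqref{eq:sector} and $\langle Bu,Ku\rangle\le\frac12(|Bu|^2+|Ku|^2)$, we have $\|B\|^2\le\|K\|^2+2R^2$. Together with \eqref{eq:a}, this proves \eqref{eq:goal}. The next two steps treat case (i).

\emph{Step 3: a norm in which every $A_U$ is small.} Let
\[
Q=s^2I-kM=(s^2-k^2)I-k\vep K .
\]
Since $M\preceq sI$, we have $(\vep/\kappa)I\preceq Q\preceq(s^2-k^2+\vep\lambda)I$. Also $(s^2-k^2)\kappa/\vep=(s+k)/s\le2$, so the condition number of $Q$ is at most $\chi$. For all $u,u'\in\R^V$, expanding both sides verifies the identity
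\begin{align*}
s^2|u|_Q^2-|u'|_Q^2={}&2s^2\langle u'-ku,\,Mu-u'\rangle+\frac{s-k}2\big\langle su+u',(sI-M)(su+u')\big\rangle\\
&+\frac{s+k}2\big\langle su-u',(sI+M)(su-u')\big\rangle .
\end{align*}
The last two terms are non-negative because $s>k$ and $s\ge\|M\|$. For $u'=A_\emptyset u=ku+\vep Bu$, the first term on the right equals $2s^2\vep^2\langle Bu,Ku-Bu\rangle$. By \eqref{eq:sector} and $|u|^2\le(\kappa/\vep)|u|_Q^2$, it follows that
\begin{equation}\label{eq:mean}
|A_Uu|_Q^2\le s^2(1+2\vep\kappa R^2)\,|u|_Q^2
\end{equation}
for $U=\emptyset$. Every other $A_U$ is a convex combination of $A_\emptyset$ and $kI$, and $k<s$. Hence \eqref{eq:mean} holds for all $U$.

\emph{Step 4: the contribution of the $D_U$.} We have $\sum_U|D_Uu|_Q^2=|u|_Q^2+\langle u,(\Gamma\circ Q)u\rangle$, where
\[
\Gamma_{x,z}=\sum_{U\ne\emptyset}a_{U,x}a_{U,z}=\prod_y(1+a_{y,x}a_{y,z})-1
\]
is a positive semidefinite matrix. Put $\gamma=e^{4\vep R}-1$. Since $\sum_yW_{x,y}W_{y,z}\le R$, the bound \eqref{eq:a} and the convexity of the exponential give
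\[
|\Gamma_{x,z}|\le\exp\Big(4\vep\sum_yW_{x,y}W_{y,z}\Big)-1\le\frac\gamma R\sum_yW_{x,y}W_{y,z}\le\gamma .
\]
Bounding row sums, we get $\|\Gamma\circ K\|\le\frac\gamma R\max_x\sum_{y,z}W_{x,y}W_{y,z}W_{z,x}$. On the other hand, $\Gamma\circ(\lambda I+K)\succeq0$ by the Schur product theorem, so $-\Gamma\circ K\preceq\gamma\lambda I$. Therefore $-\Gamma\circ K\preceq\gamma\Lambda I$, and
\[
\Gamma\circ Q\preceq\gamma(s^2-k^2+\vep\Lambda)I\preceq\gamma(2+\kappa\Lambda)Q .
\]
Bernoulli's inequality now gives $\sum_U|D_Uu|_Q^2\le e^{4\vep R(2+\kappa\Lambda)}|u|_Q^2$. Combined with \eqref{eq:mean}, this is \eqref{eq:goal}.

\emph{Step 5: total variation.} Since $\langle u,\cT g(\sigma)\rangle=\sum_U\langle A_UD_Uu,\hat g(U)\rangle$, the Cauchy--Schwarz inequality, \eqref{eq:goal} and Parseval's identity yield $|\cT g|_{Q^{-1}}^2\le r^2P(|g|^2_{Q^{-1}})$ on $\Omega$. As $Q$ does not depend on $\sigma$, we may iterate and obtain, for every vector field $g$,
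\begin{equation}\label{eq:grad}
|\cT^tg|^2\le\chi r^{2t}P^t(|g|^2).
\end{equation}
If $0\le f\le1$, then $|\nabla f|\le\sqrt N/2$, so $|\nabla P^tf|\le\frac12\sqrt{\chi N}\,r^t$ on $\Omega$. By averaging, the same bound holds on $[-1,1]^V$, a convex set of diameter $2\sqrt N$. Hence $d(t)\le\sqrt\chi\,Nr^t$, which is \eqref{eq:main}.

In case (iii), we use $|B_{y,x}|\le\tanh(\beta|J_{x,y}|/2)$ in \eqref{eq:int}, where all arguments lie in $[-1,1]^V$. This gives $\|\partial_xPf\|_\infty\le\sum_y\bar M_{x,y}\|\partial_yf\|_\infty$, and so $d(t)\le\sum_{x,y}(\bar M^t)_{x,y}\le Nr^t$.
\end{proof}

The estimate \eqref{eq:grad} carries more information than \eqref{eq:main}. It implies that the total variation distance falls from near $1$ to near $0$ within $O(1/\vep)$ steps.

\begin{thm}[Mixing window and leading constant]\label{thm:window}
Let $r$ and $\chi$ be as in (i) or (ii), and let $L\ge1$. Assume that $R\le1/5$, $\chi\le L$, $\|K\|\le L$ and $r\le1-\vep/L$. There is a constant $C$, depending only on $L$, such that the following hold.
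\begin{enumerate}
\item[(a)] For all external fields and all $\delta\in(0,1/2]$,
\[
\tmix(\delta)-\tmix(1-\delta)\le\frac C\vep\log\frac1\delta .
\]
\item[(b)] If $\beta|\tilde h_x(\sigma)|\le L$ for all $x$ and $\sigma$, then $d(t)\le C\sqrt{N/\vep}\;r^{t-1}$ for all $t\ge1$.
\end{enumerate}
\end{thm}

\begin{proof}
The value of $C$ may change from line to line. Let $\Var_\sigma$ denote the variance under $P(\sigma,\cdot)$. Split \eqref{eq:T} as $\cT=\cT_0+\cT_1$, where $\cT_0g=k\sum_UD_U\hat g(U)$.

\emph{Step 1: one step controls the gradient.} The quantity $\sqrt{w_y}\,\widehat{\partial_yf}(U)$ equals $\hat f(U\cup\{y\})$ if $y\notin U$, and vanishes otherwise. Therefore
\begin{equation}\label{eq:var}
\Var_\sigma f=\sum_U\frac1{|U|+1}\sum_yw_y\,\widehat{\partial_yf}(U)^2\le\sum_yw_y(\sigma)\,P\big((\partial_yf)^2\big)(\sigma).
\end{equation}
By \eqref{eq:Bu}, the matrix $[B_{y,x}/\sqrt{v_y}]$ has norm at most $\|K\|+2R$. With \eqref{eq:w}, this gives $|\vep B^\top u|^2\le C\vep\sum_yw_yu_y^2$. Applying Cauchy--Schwarz and \eqref{eq:a} to each coordinate of $\cT_1g$, we find
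\begin{equation}\label{eq:T1}
|\cT_1g(\sigma)|^2\le C\vep\sum_U\frac1{|U|+1}\sum_yw_y\,\hat g_y(U)^2\le C\vep\sum_yw_y(\sigma)\,P(g_y^2)(\sigma).
\end{equation}
Similarly, $\sum_U(|U|+1)a_{U,x}^2\le\prod_y(1+2a_{y,x}^2)\le e^{8\vep R}$, so \eqref{eq:w} yields
\[
\vep p_x\,(\cT_0g)_x^2\le Cw_x\sum_U\frac{\hat g_x(U)^2}{|U|+1}.
\]
Taking $g=\nabla f$ in these two bounds and using the equality in \eqref{eq:var}, we obtain
\begin{equation}\label{eq:reverse}
\vep\sum_xp_x(\sigma)\big(\partial_xPf(\sigma)\big)^2\le C\Var_\sigma f .
\end{equation}
Under the hypothesis of (b), $p_x\ge1/C$. For $0\le f\le1$ we then have $|\nabla Pf|^2\le C/\vep$, and \eqref{eq:grad} gives $|\nabla P^tf|\le C\vep^{-1/2}r^{t-1}$. Part (b) follows as in Step 5 above.

For (a), let $(X_t)$ be the chain started from a fixed configuration, and let $\mu_t$ be the law of $X_t$. The next two steps prove the local Poincar\'e inequality
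\begin{equation}\label{eq:poincare}
\Var_{\mu_t}f\le C\sum_x\mu_t\big(p_x(\partial_xf)^2\big).
\end{equation}
The weights $p_x$ must be kept, because large fields can make them arbitrarily small.

\emph{Step 2: reduction to $\cT_0$.} Fix $t\ge1$. For $0\le l<t$, define a seminorm on vector fields by
\[
[g]_l^2=\E\sum_xw_x(X_{t-l-1})\,g_x(X_{t-l})^2 .
\]
The martingale decomposition of $f(X_t)$ and \eqref{eq:var} give
\[
\Var_{\mu_t}f=\sum_{l<t}\E\Var_{X_{t-l-1}}(P^lf)\le\sum_{l<t}[\cT^l\nabla f]_l^2 .
\]
For $j<l$, the bound $w_x\le4\vep$, together with \eqref{eq:grad} and \eqref{eq:T1}, shows that
\[
[\cT^{l-1-j}\cT_1g]_l^2\le4\vep\chi r^{2(l-1-j)}\,\E|\cT_1g(X_{t-j-1})|^2\le C\vep^2r^{2(l-1-j)}[g]_j^2 .
\]
Since $\cT^l=\cT_0^l+\sum_{j<l}\cT^{l-1-j}\cT_1\cT_0^j$, we deduce that
\[
[\cT^l\nabla f]_l\le[\cT_0^l\nabla f]_l+C\vep\sum_{j<l}r^{l-1-j}[\cT_0^j\nabla f]_j .
\]
Young's convolution inequality and $\vep/(1-r)\le L$ now give
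\begin{equation}\label{eq:reduce}
\Var_{\mu_t}f\le C\sum_{l<t}[\cT_0^l\nabla f]_l^2 .
\end{equation}

\emph{Step 3: the contribution of one vertex.} Fix $x$. The function $F=\partial_xf$ does not depend on the spin at $x$. Let $\tilde P$ be the kernel that updates $x$ as $P$ does, but updates the other vertices as if the spin at $x$ were $-\sigma_x$. For $b=\pm1$, define $P_b$ in the same way, with $b$ in place of $-\sigma_x$. By \eqref{eq:shift}, $(\cT_0g)_x=k\tilde Pg_x$. Moreover, every function $G$ satisfies
\[
(\tilde PG)^2\le e^{4\vep R}P_b(G^2).
\]
Indeed, this is Jensen's inequality if $\sigma_x=-b$. If $\sigma_x=b$, then $P_b(\sigma,\cdot)=P(\sigma,\cdot)$, and it follows from \eqref{eq:shift}, \eqref{eq:a} and Parseval's identity.

Let $q_b=(1+bT_x)/2$ and $G_b=q_{-b}F^2$. We write $F=\sum_bq_{-b}F$ and iterate the last inequality on each summand. Since $q_{-b}^2\le q_{-b}$ and $ke^{4\vep R}\le e^{-\vep/5}$, we get
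\begin{equation}\label{eq:freeze}
(\cT_0^l\nabla f)_x^2\le2e^{-\vep l/5}\,k^l\sum_bP_b^lG_b .
\end{equation}
The variance $w_x$ equals $4(k+\vep q_b)\vep q_{-b}$ if $\sigma_x=b$, and is at most $4\vep q_b$ otherwise. Hence, for either value of $b$,
\begin{equation}\label{eq:wb}
w_x(\sigma)\le4\vep\big(k\one_{\{\sigma_x=b\}}+q_b(\sigma)\big).
\end{equation}

Put $Z_b=\one_{\{X_t(x)=b\}}G_b(X_t)$. Let $\mathcal A_l$ be the event that the last selection of $x$ up to time $t$ occurs in the step from $t-l-1$ to $t-l$. If $x$ has spin $b$ at time $t-l$ and is not selected afterwards, the other spins evolve according to $P_b$ during the last $l$ steps. Also, $P_b^lG_b$ does not depend on the spin at $x$. Thus
\begin{align*}
k^{l+1}\,\E\big[\one_{\{X_{t-l-1}(x)=b\}}\,P_b^lG_b(X_{t-l})\big]&\le\E Z_b,\\
\vep k^l\,\E\big[q_b(X_{t-l-1})\,P_b^lG_b(X_{t-l})\big]&=\E[Z_b\one_{\mathcal A_l}],
\end{align*}
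where the first left-hand side is the expectation of $Z_b$ on the event that $x$ is not selected in the last $l+1$ steps. The events $\mathcal A_l$ are disjoint. By \eqref{eq:freeze} and \eqref{eq:wb}, the contribution of $x$ to the sum in \eqref{eq:reduce} is therefore at most
\[
8\sum_{l<t}e^{-\vep l/5}\sum_b\big(\vep\,\E Z_b+\E[Z_b\one_{\mathcal A_l}]\big)\le C\sum_b\E Z_b=C\mu_t(p_xF^2).
\]
This proves \eqref{eq:poincare}, which is trivial for $t=0$.

\emph{Step 4: the window.} We conclude with a discrete-time version of the argument in \cite{PS}. By \eqref{eq:poincare}, \eqref{eq:reverse} and the law of total variance,
\[
\Var_{\mu_t}(Pf)\le\frac C\vep\,\E\Var_{X_t}f=\frac C\vep\big(\Var_{\mu_{t+1}}f-\Var_{\mu_t}(Pf)\big).
\]
Hence $\Var_{\mu_t}(P^jf)\le(1+\vep/C)^{-j}\Var_{\mu_{t+j}}f$. Letting $t\to\infty$ gives the same bound for $\pi$.

Now take $t=\tmix(1-\delta)$, so that the measure $\min\{\mu_t,\pi\}$ has mass at least $\delta$. Let $0\le f\le1$ and $G=P^jf$. Integrating $(\mu_tG-\pi G)^2\le2(G-\mu_tG)^2+2(G-\pi G)^2$ against that measure gives
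\[
\delta\,(\mu_{t+j}f-\pi f)^2\le2\Var_{\mu_t}G+2\Var_\pi G\le(1+\vep/C)^{-j}.
\]
Thus $d(t+j)\le\delta$ once $j\ge3\log(1/\delta)/\log(1+\vep/C)$, which proves (a).
\end{proof}

The last theorem shows that, for every $\vep$, both endpoints of \eqref{eq:interval} and the leading constant in Theorem \ref{thm:window}(b) are optimal.

\begin{thm}[Sharp threshold and cutoff]\label{thm:sharp}
Fix $\vep\in(0,1]$ and a real number $a\ne0$. Let $h=0$, and put
\[
\rho_a=\max\{1-\vep,\,|1-\vep+\vep a|\},\qquad\eta=\Big\|\frac\beta2J-\frac aN\one\one^\top\Big\| .
\]
\begin{enumerate}
\item[(a)] If $\rho_a>1$, there is $c=c(a,\vep)>0$ such that $\tmix(1/4)\ge e^{cN}$ whenever $\eta\le c$ and $N\ge1/c$.
\item[(b)] If $\rho_a<1$, consider a sequence of models with $N\to\infty$, $\eta=O(N^{-1/2})$ and $\beta\max_{x,y}|J_{x,y}|=O(1/N)$. Then, for every $\delta\in(0,1)$,
\[
\tmix(\delta)=(1+o(1))\frac{\log N}{2\log(1/\rho_a)},\qquad|\tmix(\delta)-\tmix(1-\delta)|=O(1).
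\]
\end{enumerate}
\end{thm}

\begin{proof}
Write $\bar\sigma=N^{-1}\sum_x\sigma_x$. Since $\tanh$ is $1$-Lipschitz, Cauchy--Schwarz gives $N^{-1}\sum_x|T_x(\sigma)-\tanh(a\bar\sigma)|\le\eta$. For $\xi\in\Omega$, the overlap $Y_t=\langle\xi,X_t\rangle/N$ therefore satisfies
\begin{equation}\label{eq:drift}
\big|\E[Y_{t+1}\mid X_t]-kY_t-\vep\bar\xi\tanh(a\bar X_t)\big|\le\eta .
\end{equation}
Given $X_t$, the variable $Y_{t+1}$ is an average of $N$ independent signs.

(a) Take $\xi=\one$, let $\iota$ be the sign of $a$, and put $\varphi(y)=\iota ky+\vep\tanh(|a|y)$. This function is strictly concave on $[0,1]$, with $\varphi(0)=0$, $\varphi'(0)=\rho_a>1$ and $\varphi(1)<1$. It thus has a fixed point $y_*\in(0,1)$, and $-k<\varphi'(y_*)<1$. Consequently, there are a closed interval $\mathcal I\subset(0,1)$ around $y_*$ and a number $z>0$ such that $\varphi(\mathcal I)+[-2z,2z]\subset\mathcal I$.

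Suppose that $\eta\le z$, and start with $Y_0\in\mathcal I$, which is possible for large $N$. By \eqref{eq:drift}, the oddness of $\varphi$ and Hoeffding's inequality, each step satisfies
\[
|\iota^{t+1}Y_{t+1}-\varphi(\iota^tY_t)|\le2z
\]
except with probability at most $2e^{-Nz^2/2}$. Hence $\iota^tY_t\in\mathcal I$ with probability at least $1-2te^{-Nz^2/2}$. Spin-flip symmetry gives $\pi(\iota^t\bar\sigma>0)\le1/2$. It follows that $d(t)\ge\frac12-2te^{-Nz^2/2}$, which proves (a).

(b) Here $\|K-\beta J/2\|=O(N^{-2})$, so $\rho\to\rho_a$. Moreover, $R=O(1/N)$, while $\|K\|$ and $\beta|\tilde h_x|$ are bounded. For fixed $s\in(\rho_a,1)$, case (i) gives $r\to s$ with $\chi$ bounded. Theorem \ref{thm:window} yields the bound on the window and, on letting $s\downarrow\rho_a$, the upper bound on $\tmix(\delta)$.

For the lower bound, we distinguish two cases. If $|k+\vep a|\ge k$, take $\xi=\one$ and $\psi(y)=ky+\vep\tanh(ay)$. Otherwise, take $\xi$ with $|\bar\xi|\le1/N$ and $\psi(y)=ky$. In both cases $\psi$ is $\rho_a$-Lipschitz, and \eqref{eq:drift} gives $\E|Y_{t+1}-\psi(Y_t)|\le CN^{-1/2}$, with constants independent of $N$ and $t$. Writing $\psi^t$ for the $t$-th iterate, we obtain
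\begin{equation}\label{eq:orbit}
\E|Y_t-\psi^t(Y_0)|\le CN^{-1/2},\qquad\sum_\sigma\pi(\sigma)\frac{|\langle\xi,\sigma\rangle|}N\le CN^{-1/2},
\end{equation}
where the second bound follows from the first as $t\to\infty$. Since $\rho_a|y|(1-Cy^2)\le|\psi(y)|\le\rho_a|y|$, there is $y_0\in(0,1)$ such that $|\psi^t(y)|\ge\frac12\rho_a^t|y|$ for all $t$ and all $|y|\le y_0$. Start with $Y_0\in[y_0/2,y_0]$, and test the event $\{|\langle\xi,\sigma\rangle|/N\ge y_0\rho_a^t/8\}$. Markov's inequality and \eqref{eq:orbit} give $d(t)\ge1-CN^{-1/2}\rho_a^{-t}$, which is the lower bound.
\end{proof}

For $a<-(2-\vep)/\vep$, the proof of (a) exhibits the oscillation itself: the magnetization stays bounded away from zero and changes sign at every step, for an exponentially long time.

\section{Examples}\label{sec:ex}

We now apply the theorems to the spin glass and max-cut models simulated in \cite{FKKS}, and to a sparse version of the latter. Statements about random couplings hold with probability tending to $1$ as $N\to\infty$. We use the classical fact that a symmetric matrix with zero diagonal and i.i.d.\ centered entries of variance $1$ above the diagonal, bounded or Gaussian, has norm $(2+o(1))\sqrt N$ \cite{BY}.

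\begin{enumerate}
\item \emph{Dense max-cut and biased Bernoulli spin glasses.} In the max-cut problem on $G(N,p)$, we have $J_{x,y}=-1$ on edges and $J_{x,y}=0$ elsewhere. In the Bernoulli spin glass, $J_{x,y}=+1$ with probability $p\ne1/2$, and $J_{x,y}=-1$ otherwise. Let $h=0$ and $\beta=b/N$, with $b$, $p$ and $\vep$ fixed. Theorem \ref{thm:sharp} applies with $\eta=O(N^{-1/2})$, and with $a=-bp/2$ and $a=b(2p-1)/2$, respectively. For max-cut, and for the spin glass with $p<1/2$, the critical values of $\vep$ are therefore
\begin{equation}\label{eq:crit}
\vep_c=\frac4{2+bp}\qquad\text{and}\qquad\vep_c=\frac4{2+b(1-2p)} .
\end{equation}
There is cutoff in logarithmic time for $\vep<\vep_c$, and the mixing time is exponential for $\vep>\vep_c$. For $p>1/2$, the spin glass has the same transition at $b=2/(2p-1)$, for every $\vep$.

\item \emph{Centered spin glasses.} Let the $J_{x,y}$ be standard normal variables or uniform signs, and let $\beta=b/\sqrt N$ with $b\le0.7$. Uniformly in $x$, we have $\sum_yJ_{x,y}^2=(1+o(1))N$ and $\max_y|J_{x,y}|=O(\sqrt{\log N})$. Hence $\|K\|=b+o(1)$ and $R=b^2/4+o(1)$. Since $\sqrt{b^2+b^4/8}+b^2/2<0.9662$, case (ii) gives $r\le e^{-\vep/30}$. Thus, for all $\vep\in(0,1]$ and all external fields,
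\[
\tmix(\delta)\le\big\lceil30\,\vep^{-1}\log(N/\delta)\big\rceil,
\]
and Theorem \ref{thm:window}(a) applies as well.

\item \emph{Sparse max-cut.} Consider a $\Delta$-regular graph, $\Delta\ge3$, whose adjacency eigenvalues are at least $-2\sqrt\Delta$ and in which no vertex lies in two triangles. For fixed $\Delta$, a random regular graph has the first property by Friedman's theorem \cite{Friedman}, and the second by a first moment count. Suppose that
\[
\beta\le\frac1{2\sqrt\Delta},\qquad\vep\le\frac4{3+\beta\Delta}.
\]
The eigenvalues of $K$ lie in $[-\beta\Delta/2,1/2]$, so we may take $s=1-\vep/2$ in case (i). Then $\kappa\le4$, $R\le0.065$, $\Lambda\le(\sinh\beta)/\Delta\le0.1$ and $\chi\le2+\sqrt\Delta$, whence $r\le e^{-\vep/6}$. For all external fields,
\[
\tmix(\delta)\le\big\lceil6\,\vep^{-1}\log(\Delta N/\delta)\big\rceil .
\]
\end{enumerate}

Table \ref{tab:ranges} compares these ranges with the ones given by \eqref{eq:old}.

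\begin{table}[ht]
\caption{Conditions for logarithmic mixing of the $\vep$-SCA as $N\to\infty$}\label{tab:ranges}
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
Model & From \eqref{eq:old} & This paper & Proved sharp\\ \hline
Max-cut on $G(N,p)$ & $\beta Np<2$ & $\beta Np<4/\vep-2$ & yes\\ \hline
Bernoulli, $p<1/2$ & $\beta N<2$ & $\beta N(1-2p)<4/\vep-2$ & yes\\ \hline
Bernoulli, $p>1/2$ & $\beta N<2$ & $\beta N(2p-1)<2$ & yes\\ \hline
Gaussian & $\beta N<\sqrt{2\pi}$ & $\beta\sqrt N\le0.7$ & no\\ \hline
Max-cut, random regular & $\Delta\tanh(\beta/2)<1$ & $\beta\sqrt\Delta\le1/2$, $\beta\Delta\le4/\vep-3$ & no\\ \hline
\end{tabular}
\end{table}

\section{Discussion}

The two ends of the spectrum play different roles. The largest eigenvalue of $K$ restricts the temperature, and lowering $\vep$ does not relax this restriction. The most negative eigenvalue restricts the degree of parallelism, through the condition $\vep<2/(1+\lambda)$. The latter is a counterpart of the pinning condition for the SCA in \cite{FHKKKS}, which is also expressed through the largest eigenvalue of $-J$. Formula \eqref{eq:crit} agrees qualitatively with the simulations in \cite{FKKS}, where performance deteriorates at smaller $\vep$ when antiferromagnetic couplings dominate. Those simulations use annealing, however, whereas our theorems concern a fixed temperature and do not assert convergence to ground states.

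There is a gain even where \eqref{eq:old} applies. For dense max-cut with $\vep=1/2$ and $\beta Np=1$, that bound is asymptotic to $\log N/\log(4/3)$. By Theorem \ref{thm:sharp}, the true mixing time is asymptotic to $\log N/\log4$, which is almost five times smaller.

The main limitation is the factor involving $R$. Some correction is necessary: two spins joined by a very strong ferromagnetic coupling have $\|K\|<1/2$, yet mix arbitrarily slowly in zero field. The factor is negligible for dense models at $\beta=O(1/N)$, but not for centered spin glasses, and we do not claim that the constant $0.7$ is optimal. For a few strong couplings per vertex, case (iii) can be better than (i) and (ii). Finally, slow mixing for $\rho>1$ has been proved only for the models of Theorem \ref{thm:sharp}. It cannot hold for all fields, since very strong fields make the spins nearly independent.

\section{Conclusion}

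We have shown that, up to an explicit correction, the mixing time of the $\vep$-SCA is controlled by the spectral radius of a signed matrix. For dense max-cut problems and biased Bernoulli spin glasses, this gives the exact boundary between logarithmic and exponential mixing, together with the location of the cutoff. For centered spin glasses, it enlarges the admissible range of $\beta$ by a factor of order $\sqrt N$.

Two questions remain open here. The first is whether $\|\beta J/2\|\le1-c$, for a fixed $c>0$, suffices for logarithmic mixing at every $\vep$ without any correction. The second is whether an annealing schedule that lowers $\vep$ together with the temperature, as \eqref{eq:crit} suggests, has a provable advantage in the search for ground states.

\end{document}
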